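# Exact and Approximate Crane Scheduling with Energy Saving under Hereditary Transfer Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

A crane that lowers a container can spend the released energy on its next lift, provided that the next container is close enough. Minimizing energy is then a path cover problem, described by a bipartite transfer graph between destinations and origins. We study all families of transfer graphs that are closed under induced subgraphs and disjoint unions, with jobs pairing origins and destinations arbitrarily. First, we show that the optimum can be found in randomized polynomial time if the family excludes two six-vertex graphs, and that the problem is APX-hard otherwise. Then, assuming P ≠ NP, we determine exactly which families admit a constant-factor approximation. Finally, for families realizable in a one-dimensional storage area, we show that there are just four levels of approximability: exact, constant, $\Theta(\log n)$, and no $n^{1-\varepsilon}$. For example, with a unit energy buffer and jobs of any length, runs of at most three used slots allow an exact randomized algorithm, while runs of four make an $n^{1-\varepsilon}$-approximation NP-hard.

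## 1 Introduction

Lifting accounts for much of the energy used by the gantry cranes of a container terminal. A flywheel can capture the energy released when a container is lowered, but holds it only briefly. The order of the jobs therefore determines how many lifts must be paid for.

Gao, Jaehn, Li, Ma and Zhang [13] modeled this with an energy buffer $e$: a lift is free if it occurs within distance $e$ of the previous drop. They gave polynomial algorithms for $e=0$, for bounded buffer and job lengths, and for instances with an acyclic job digraph, as well as an additive approximation. They left the hardness of the general problem open. We address the wider question of which local arrangements of origins and destinations allow energy to be minimized, exactly or approximately, when jobs may connect these arrangements in any way.

The closest earlier work concerns the existence of a single tour. Gilmore and Gomory [16] solved a one-sided bottleneck sequencing problem on the line. Vairaktarakis [22] proved the general two-sided version NP-complete, and Kao and Sanghi [18] approximated its bottleneck value. Plain NP-hardness of the crane problem is close to the result of [22], and is not our main point. Beyond the Eulerian case, Hamiltonicity has been studied for quasi-adjoint graphs [2], for Euler circuits without monochromatic transitions [5], and for 2-regular digraphs with short alternating cycles [20]. Dvořák [9] classified local transition rules for directed 2-factors, where connectivity plays no role. These results do not determine the complexity of minimizing the number of paths. For instance, Hamiltonicity is polynomial on quasi-adjoint graphs, in which intersecting out-neighborhoods are nested, yet Section 5.2 shows that their path cover problem is as hard to approximate as Set Cover.

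Our classification is Theorem 1. Its exact algorithm expresses all choices, including where to buy energy, as one weighted delta-matroid parity problem. Its approximation algorithms rest on a matroid on the jobs, whose spanning sets say where purchases of energy suffice to break all cycles.

**Paper Organization.** Section 2 gives the model and the classification. Section 3 relates transfer graphs to constrained Euler circuits and derives the matroid. Section 4 contains the exact and constant-factor algorithms. Section 5 contains the logarithmic algorithm, the lower bounds and the one-dimensional case. Section 6 concludes. Four lemmas are proved in the appendices.

## 2 Problem Formulation

There are $n$ jobs. Job $j$ has an origin $s_j$ and a destination $t_j$. We regard these as $2n$ distinct vertices, even when some occupy the same slot. The *transfer graph* $G$ is a bipartite graph between the set $T$ of destinations and the set $S$ of origins. In a processing order, job $j$ is free if it directly follows a job $i$ with $t_is_j\in E(G)$. Otherwise it costs one unit. Let $\mathrm{OPT}$ be the minimum total cost.

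In [13], the vertices occupy integer slots, and $ts$ is an edge exactly when their distance is at most $e$. A graph arising in this way for some $e$ is *realizable on a line*.

Direct each job from origin to destination, and each edge of $G$ from $T$ to $S$. A matching $M$ of $G$ and the jobs together form $n-|M|$ paths and possibly some cycles, the *cycles of $M$*. Call $M$ *acyclic* if it has none. Then
$$\mathrm{OPT}=\min\{\,n-|M| : M\text{ is an acyclic matching}\,\}.$$
For example, take $e=1$ and the jobs $1\to2$, $3\to4$, $5\to6$. The only perfect matching has three cycles, while $\{t_1s_2,t_2s_3\}$ is acyclic and has energy $1$.

A *rule* is a family $\mathcal B$ of bipartite graphs with designated sides that is closed under isomorphism, induced subgraphs and disjoint unions. The problem $\mathrm{Energy}(\mathcal B)$ consists of all instances with $G\in\mathcal B$. The pairing of $S$ with $T$ into jobs is unrestricted.

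We need the following graphs on vertices $t_1,\dots,t_h,s_1,\dots,s_h$, whose indices do not refer to jobs.

- The *path* $P_{2h}$ has the edges $t_is_j$ with $j\in\{i,i+1\}$.
- The *half graph* $H_h$ has the edges $t_is_j$ with $j\ge i$.
- The *ladder* has $h=4$ and the edges $t_is_j$ with $|i-j|\le1$.

An *obstruction* is the ladder, or a cycle $v_0v_1\cdots v_{2h-1}$ with $h\ge4$ together with any subset of the chords $v_0v_3$, $v_2v_5$, $v_0v_5$. Throughout, "$F$-free" refers to induced subgraphs.

**Theorem 1.** *Let $\mathcal B$ be a rule, and take the first case below that applies.*

1. *If $\mathcal B$ contains neither $P_6$ nor $H_3$, then $\mathrm{Energy}(\mathcal B)$ can be solved exactly in randomized polynomial time.*
2. *If $\mathcal B$ contains no obstruction, omits some path and omits some half graph, then $\mathrm{Energy}(\mathcal B)$ is APX-hard and has a deterministic constant-factor approximation.*
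3. *If $\mathcal B$ contains no obstruction and omits some path, then approximation within $c\log n$ is NP-hard for some $c>0$. There is a deterministic $O(\log n)$-approximation if the connected graphs of $\mathcal B$ have induced matchings of bounded size.*
4. *Otherwise, approximation within $n^{1-\varepsilon}$ is NP-hard for every $\varepsilon>0$.*

**Theorem 2.** *Suppose that every graph of the rule $\mathcal B$ is realizable on a line. Then the only obstruction it can contain is the ladder, and the $O(\log n)$-approximation always exists in case 3. The lower bounds hold with slots and buffer given explicitly.*

**Corollary 3.** *Let $e=1$, with no bound on job lengths. If no four consecutive slots are all used by jobs, the optimum can be found in randomized polynomial time. If runs of four used slots are allowed, approximation within $n^{1-\varepsilon}$ is NP-hard.*

## 3 Relationship to Constrained Euler Circuits

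### 3.1 Switching Networks

A *network* consists of directed wires that connect inputs, outputs and two kinds of nodes.

- A *switch* has two incoming and two outgoing wires. Its $0/1$ variable selects one of the two ways of pairing them. When two wires *cross* at a switch, value $1$ (*active*) exchanges their continuations.
- A *box* for a bipartite graph has an incoming wire for each $T$-vertex and an outgoing wire for each $S$-vertex. It pairs them by any perfect matching of the graph.

A network may also have auxiliary $0/1$ variables, and linear equations or inequalities with coefficients $\pm1$ and integer right-hand sides. Each switch variable may appear in at most one constraint, and each auxiliary variable in at most two.

A *state* consists of a feasible assignment and a perfect matching for each box. A network without inputs and outputs is *closed*. A state of a closed network is a *tour* if it joins all wires into one circuit.

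A *hub* is a box for a complete bipartite graph. It can be built from unconstrained switches arranged as in bubble sort. If every circuit passes through a given hub, then changing the pairing in that hub merges them into a tour.

A *delta-matroid* is a nonempty set family such that, for any members $F,F'$ and any $x\in F\triangle F'$, some $y\in F\triangle F'$ makes $F\triangle\{x,y\}$ a member.

**Lemma 4.** *The following hold for closed networks without boxes.*

*(a) A tour can be found, if one exists, in polynomial time.*

*(b) Given a set $X$ of switches, a tour with the fewest active switches in $X$ can be found in randomized polynomial time.*

*(c) If the switches in $X$ appear in no constraint and a tour exists, then the subsets of $X$ that are the active sets of tours form a delta-matroid.*

The proof, in Appendix A, combines known results.

### 3.2 Removing the Boxes

*Twins* are vertices on the same side with the same neighborhood. A vertex is *universal* if it is adjacent to the whole opposite side. A *split* of a connected graph is a partition of its vertices into two sets of size at least two whose crossing edges form a complete bipartite graph between a subset of one and a subset of the other.

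Write $P_4+K_2$ for the disjoint union of a four-vertex path and an edge. Every obstruction except the ladder contains it, on $v_1,v_2,v_3,v_4,v_6,v_7$. Neither it nor the ladder has a universal vertex. Hence:

$(\ast)$ *If a graph is $(P_4+K_2)$-free and ladder-free, then adding universal vertices gives an obstruction-free graph.*

**Lemma 5.** *Let $G$ be connected and obstruction-free, with at least one edge, no twins and no split. Then $G$ is $(P_4+K_2)$-free, and one of the following holds.*

*(i) Deleting the universal vertices leaves a disjoint union of complete bipartite graphs.*

*(ii) Some nonadjacent $a\in T$ and $b\in S$ satisfy $N(a)=S\setminus\{b\}$ and $N(b)=T\setminus\{a\}$.*

Two networks with the same inputs and outputs are *equivalent* if, for each bijective wiring of outputs to inputs, both have a tour or neither does.

**Lemma 6.** *Given an obstruction-free graph with a perfect matching, a box-free network equivalent to its box can be constructed in polynomial time.*

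The proofs are in Appendices B and C.

**Proposition 7.** *Lemma 4 also holds for closed networks whose boxes are obstruction-free.*

*Proof.* If some box has no perfect matching, there is no tour. Otherwise, fix the state outside one box. Either a circuit avoids the box and there is no tour, or the outside wires the outputs of the box bijectively to its inputs. Thus replacing the box as in Lemma 6 preserves the outside states that extend to tours. Replace all boxes and apply Lemma 4.

To recover the matchings, fix the original switches and determine the edges one at a time. To test an edge $ts$, delete $t$ and $s$ from their box, join them by a wire, and check whether a tour remains. ∎

### 3.3 A Matroid on the Jobs

Let $G$ be obstruction-free. Fix a maximum matching, of size $\nu$, and let $G_0$ be the subgraph induced by its vertices. Put $r=n-\nu$, so $r\le\mathrm{OPT}$. Restricting an optimal acyclic matching to $G_0$ loses at most $2r$ edges. This gives an acyclic matching $M'$ of $G_0$ with
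$$\nu-|M'|\le \mathrm{OPT}+r\le2\,\mathrm{OPT}.\tag{1}$$

Call a set $C$ of jobs *sufficient* if some perfect matching of $G_0$ has a job of $C$ on each of its cycles.

**Lemma 8.** *The sufficient sets are the spanning sets of a matroid. Its rank function, and a matching witnessing any sufficient set, can be computed in polynomial time.*

*Proof.* Take the box for $G_0$, a wire for each job, and a hub called the *depot*. Destinations outside $G_0$ lead to the depot, and origins outside $G_0$ are fed from it. Let each job wire cross a private wire that runs from the depot to the depot.

Activating the switch of a job diverts its circuit through the depot. So $C$ is the active set of a tour exactly when it is sufficient. By Proposition 7, sufficiency can be tested with a witness, and the sufficient sets form a delta-matroid.

Their complements form a delta-matroid closed under subsets, and such a family consists of the independent sets of a matroid (see [19]). The sufficient sets are the spanning sets of its dual. Ranks follow from the greedy algorithm. ∎

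## 4 When Augmenting Paths are Short

Consider a shortest augmenting path $s_1t_1s_2t_2\cdots s_mt_m$ for a matching, where the edges $t_is_{i+1}$ are matched. It has $m$ *new* edges $t_is_i$. Since it is shortest,
$$t_js_i\notin E(G)\quad\text{for } j>i.\tag{2}$$
If $m\ge3$, its first six vertices therefore induce $P_6$ or $H_3$.

### 4.1 An Exact Algorithm

**Theorem 9.** *If $G$ is $P_6$-free and $H_3$-free, an optimal schedule can be found in randomized polynomial time.*

The idea is to let a network choose a maximum matching, and then pay one unit for each augmentation that it undoes.

We first check that each component $Z$ of $G$ satisfies the hypothesis of $(\ast)$. The ladder contains an induced $P_6$, so $Z$ is ladder-free. Suppose that a path $u_1u_2u_3u_4$ and an edge $xy$ induce $P_4+K_2$ in $Z$, and choose them at minimum distance. That distance is two, since otherwise the edge could be moved along a shortest connection. By symmetry, some $w$ is adjacent to $x$ and to a nonempty subset of $\{u_1,u_3\}$. If $w$ is adjacent to $u_1$, then $x,w,u_1,u_2,u_3,u_4$ induce $P_6$ or $H_3$. Otherwise $y,x,w,u_3,u_2,u_1$ induce $P_6$. Both are impossible.

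**The core.** Let $Z$ have matching number $\nu_Z$. Add $|S\cap Z|-\nu_Z$ universal destinations and $|T\cap Z|-\nu_Z$ universal origins to $Z$. The resulting graph is obstruction-free by $(\ast)$. By counting, its perfect matchings restrict to precisely the maximum matchings of $Z$.

Take a box for each of these graphs, and connect the added vertices to one depot hub. This network has inputs $T$ and outputs $S$. Its states route inputs to outputs along the maximum matchings of $G$, and route the remaining terminals to or from the depot.

**The layers.** We repeatedly wrap the network in a layer, using a new wire from the depot to the depot each time.

- In a *cut layer* for $t\in T$, the new wire crosses the wire entering input $t$. Activating this switch deletes the edge at $t$ from the current matching.
- In an *edge layer* for $ts\in E(G)$, the new wire first crosses the wire entering input $t$, and then the wire leaving output $s$. The two variables are constrained to be equal. When they are active, the outer input $t$ goes directly to the outer output $s$, and the inner terminals $t,s$ are joined to the depot. This deletes the edges at $t$ and $s$ from the current matching and inserts $ts$.

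Use $n$ rounds, each containing every layer once. Close the network with the job wires. By Proposition 7, find a tour with the minimum number $k$ of active layers.

**Correctness.** Each active layer turns a matching of $G$ into a matching of $G$ with at most one edge fewer. The outermost matching $M$ therefore has $|M|\ge\nu-k$. A cycle of $M$ would be a circuit avoiding the depot, so $M$ is acyclic. Its energy is at most $n-\nu+k$.

Conversely, let $M^*$ be optimal. By (2), it can be made maximum by $\nu-|M^*|$ augmentations with $m\le2$. An augmentation with $m=1$ is undone by the cut layer for $t_1$, and one with $m=2$ by the edge layer for $t_1s_2$. Undoing one per round gives a state with outermost matching $M^*$.

Without the job wires and the depot, the network has no directed cycle. Since $M^*$ is acyclic, every circuit thus meets the depot, and the circuits can be merged. Hence $k\le\nu-|M^*|$, and $M$ is optimal.

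**Time Complexity.** There are $O(n^3)$ layers, and the boxes have $O(n)$ vertices in total. The running time is polynomial by Proposition 7. ∎

### 4.2 A Constant-Factor Approximation Algorithm

**Lemma 10.** *For every $p$ there is an $\ell$ such that, in a $P_{2p}$-free and $H_p$-free bipartite graph, every shortest augmenting path has at most $\ell$ new edges.*

The proof is in Appendix D.

**Theorem 11.** *If $G$ is obstruction-free, $P_{2p}$-free and $H_p$-free, then a schedule of energy at most $(2\ell+1)\mathrm{OPT}$ can be found in polynomial time.*

*Proof.* Use Lemma 8 to find a smallest sufficient set $C$ and a witnessing matching. Deleting one edge from each of its cycles gives energy at most $r+|C|$.

By (1), at most $2\,\mathrm{OPT}$ shortest augmentations turn $M'$ into a perfect matching of $G_0$. This matching has at most $2\ell\,\mathrm{OPT}$ edges outside $M'$, and each of its cycles uses one of them. The jobs whose destinations lie on these edges form a sufficient set. Thus $|C|\le2\ell\,\mathrm{OPT}$. ∎

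## 5 Crane Scheduling with Arbitrary Augmenting Paths

### 5.1 A Logarithmic Approximation Algorithm

When augmenting paths are long, one purchase of energy can break many cycles. We therefore select whole components instead of single jobs.

**Theorem 12.** *Let $G$ be obstruction-free, and suppose that no component has an induced matching with more than $\mu$ edges. A schedule of energy at most $\bigl(1+2\mu(1+\ln n)\bigr)\mathrm{OPT}$ can be found in polynomial time.*

*Proof.* For a component $Z$ of $G_0$, let $U_Z$ be the set of jobs with destination in $Z$. By (1), $M'$ fails to be perfect in at most $K=2\,\mathrm{OPT}$ components. Replace it by a perfect matching in each of them. Every resulting cycle uses a new edge, so the union of these at most $K$ sets $U_Z$ is sufficient.

Now repeatedly select the set $U_Z$ that most increases the rank of the selected union, as in greedy submodular cover [23]. By submodularity, each step removes at least a $1/K$ fraction of the missing rank. After at most $K(1+\ln n)$ steps the union is sufficient. Let $M$ be a witnessing matching.

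On each cycle of $M$, mark one matching edge in a selected component. For each such component, form a digraph on its marked edges, with an arc from $ts$ to $t's'$ whenever $ts'\in E(G)$. Its independent sets are induced matchings of $G$. The Gallai–Milgram theorem [11], whose inductive proof is a polynomial algorithm, partitions a digraph into at most as many directed paths as its independence number. We thus obtain at most $\mu$ paths.

For each path $t^1s^1,\dots,t^qs^q$, replace these $q$ edges by the $q-1$ edges $t^is^{i+1}$. This joins $q$ distinct cycles into one path. All cycles disappear, and the energy is at most $r+\mu K(1+\ln n)$. ∎

### 5.2 Lower Bounds

A *port* is a pair $(t,s)$ of a destination and an origin. It is *closed* in a matching that contains $ts$, and *open* otherwise. The ports of a path, half graph or ladder are the pairs $(t_i,s_i)$. In a path or half graph, the only perfect matching closes all ports. The *shifted* matching $\{t_is_{i+1}\}$ has one edge fewer and opens them all.

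A *ring* on the ports $(t^1,s^1),\dots,(t^q,s^q)$ consists of the jobs $s^i\to t^{i+1}$, with indices modulo $q$. We use two observations.

- **(R1)** In an acyclic matching, every ring has an open port.
- **(R2)** Suppose that the rings are linearly ordered, each has an open port, and every matching edge between different ring ports leads to a later ring. Then no cycle uses only ring jobs. Indeed, such a cycle would stay within one ring and close all its ports.

**Lemma 13.** *If $\mathcal B$ contains $P_6$ or $H_3$, then $\mathrm{Energy}(\mathcal B)$ is APX-hard. If it contains all half graphs, approximation within $c\log n$ is NP-hard for some $c>0$.*

*Proof.* Given a Set Cover instance, take a copy of $P_{2h}$ or $H_h$ for each set of size $h$. Assign its ports to its elements in increasing order, and form one ring for each element.

Given a cover, shift its copies and close all other ports. By (R2), this matching is acyclic, and its energy is the size of the cover. Conversely, an acyclic matching of energy $k$ fails to be perfect in at most $k$ copies. By (R1), these copies form a cover. The two optima are therefore equal.

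Sets of size three include vertex cover in cubic graphs, which is APX-hard [1]. General Set Cover is NP-hard to approximate within some constant times the logarithm of the input size [8]. ∎

**Lemma 14.** *If $\mathcal B$ contains all paths or an obstruction, approximation within $n^{1-\varepsilon}$ is NP-hard.*

*Proof.* From an instance of size $m$ of an NP-complete problem, we build $R$ linked *replicas* with $n=O(Rm)$ jobs in total. A yes-instance will have energy $O(m)$, independently of $R$. For a no-instance, every acyclic matching will leave a vertex uncovered in each replica, so its energy is at least $R/2$. Taking $R=m^{\lceil3/\varepsilon\rceil}$ then proves the lemma.

The first two reductions start from SAT in which each variable occurs at most twice positively, at most once negatively, and at most once per clause. This is NP-complete: restrict to three occurrences [21], remove pure literals, and rename.

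**All paths.** Take one long path for each literal, and divide its ports into $R$ consecutive blocks, one per replica. Each replica has a ring for each clause and two rings $A_x,B_x$ for each variable $x$. A block of $x$ begins with ports on $A_x,B_x$, in that order. A block of $\neg x$ begins with ports on $B_x,A_x$. Each block continues with a port for every clause containing its literal, in increasing order.

Given a satisfying assignment, shift the paths of the true literals and close all other ports. Order the rings by replica. Within a replica, put the variable rings first, in the order used by the true literals, and then the clauses. By (R2), the energy is the number of variables.

Conversely, suppose that an acyclic matching covers a whole replica. Each block of that replica is then entirely closed or entirely shifted. If the blocks of $x$ and $\neg x$ were both shifted, their first shifted edges would form a cycle with one job of $A_x$ and one of $B_x$. So the shifted literals are consistent, and by (R1) they satisfy every clause.

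**An obstruction other than the ladder.** Reflecting indices by $i\mapsto5-i$ if necessary, assume $v_0\in T$. Use the ports
$$(v_0,v_5),\quad(v_2,v_1),\quad(v_4,v_3),\quad(v_6,v_7),\ \dots,\ (v_{2h-2},v_{2h-1}).$$
Each replica has a copy of the obstruction for each variable and a ring for each clause. Positive occurrences use $(v_2,v_1)$ and $(v_4,v_3)$, in increasing clause order. The negative occurrence uses $(v_6,v_7)$.

Every other port is *chained*: a job leads from its origin in each replica to its destination in the next. The two ends of each chain are completed by jobs from a new isolated origin and to a new isolated destination.

Given a satisfying assignment, use the perfect matching $\{v_0v_1,v_2v_3,\dots\}$ for true variables and $\{v_1v_2,v_3v_4,\dots,v_{2h-1}v_0\}$ for false ones. Chain jobs lie on no cycle. The only matching edges between different ring ports are copies of $v_2v_3$, so (R2) applies. The energy is the number of chains, which is $O(m)$.

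Conversely, consider a perfect matching of one copy. If it contains $v_6v_7$, the negative port is closed, and we set the variable true. Otherwise it contains $v_5v_6,v_7v_8,\dots,v_{2h-1}v_0$, and hence $v_1v_2$ and $v_3v_4$. Both positive ports are then closed, and we set the variable false. By (R1), a fully covered replica yields a satisfying assignment.

**The ladder.** We reduce from Hamiltonian path in a cubic graph $\Gamma$ [14], in the spirit of the hardness of subtour patching [17]. For each vertex $v$, take rings $A_v,B_v$. For each edge $uv$, take a ladder whose four ports lie on $B_u,A_u,A_v,B_v$.

The perfect matchings of a ladder are obtained from the closed one by exchanging partners in disjoint pairs of consecutive ports. If a perfect matching of the whole graph has a single cycle, its exchanges connect all rings. The ring $B_v$ can be linked only to $A_v$, and only in a ladder without a middle exchange. Hence the middle exchanges form a connected spanning subgraph of $\Gamma$ of maximum degree at most two. This subgraph contains a Hamiltonian path.

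Conversely, make middle exchanges along a Hamiltonian path, and attach each $B_v$ using an edge outside that path. These exchanges form a spanning tree on the rings, so they produce a single cycle.

Take $R$ replicas, remove the same job from each, and chain its endpoints as above. A yes-instance has energy $1$. In a no-instance, no replica is fully covered by an acyclic matching, since restoring its job would give a single cycle. ∎

*Proof of Theorem 1.* The algorithms are Theorems 9, 11 and 12. The rule contains $P_6$ or $H_3$ in case 2, all half graphs in case 3, and an obstruction or all paths in case 4. Lemmas 13 and 14 give the lower bounds. ∎

### 5.3 The One-Dimensional Storage Area

*Proof of Theorem 2.* Take three vertices of a graph realized on a line, with $w$ in the middle. Any path between the outer two has an edge spanning the position of $w$. Both ends of this edge are within distance $e$ of $w$, and one of them is on the side opposite to $w$. So the path meets $N(w)$.

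In an obstruction other than the ladder, any two of $v_1,v_4,v_7$ are joined along the cycle by a path avoiding the neighborhood of the third. Such an obstruction is therefore not realizable.

Next, let $ts$ and $t's'$ belong to an induced matching. Identify vertices with their positions, and assume $t\le t'$. Nonadjacency forces $s'>t+e$ and $t'>s+e$, so the midpoints of the two edges differ by more than $e$. A connected $P_{2p}$-free graph occupies an interval of length at most $(2p-2)e$. Its induced matchings thus have fewer than $2p$ edges, and Theorem 12 applies.

Finally, we give coordinates for the reductions. A path uses consecutive slots with $e=1$. The ladder has $t_i$ and $s_i$ at slot $i$, with $e=1$. Half graphs $H_h$ with $h\le e$ have $s_i$ at slot $i$ and $t_i$ at slot $i+e$. Different components are placed more than $e$ apart. ∎

*Proof of Corollary 3.* Each component lies within one run of used slots. In a run of at most three, the nonadjacent destination–origin pairs form at most two disjoint complete bipartite graphs, so they contain no induced $P_4$. The bipartite complements of $P_6$ and $H_3$ do contain one. Hence Theorem 9 applies. The second claim is the ladder reduction. ∎

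## 6 Conclusion

For rules closed under induced subgraphs and disjoint unions, two six-vertex graphs separate exact randomized optimization from APX-hardness. Obstructions, long paths and large half graphs are the only barriers to a constant factor. In a one-dimensional storage area, the remaining cases divide into logarithmic and almost linear approximability.

Two limitations remain. The exact algorithm given here is randomized. Also, for rules in case 3 whose connected graphs have unbounded induced matchings, we prove only the lower bound. Such rules do not occur on a line.

## A Proof of Lemma 4

Let $Q$ be a symmetric matrix over $\mathrm{GF}(2)$ with zero diagonal, indexed by $W$, and let $W_0\subseteq W$. Call $F\subseteq W$ *feasible* if the principal submatrix $Q[F\triangle W_0]$ is nonsingular. We use the following results.

- The feasible sets form a delta-matroid [3].
- Given a partition of $W$ into pairs, a feasible union of pairs can be found, if one exists, in polynomial time [15]. For polynomially bounded positive integer weights, one of maximum weight can be found in randomized polynomial time [19, Theorem 4 and Corollary 2 of the arXiv version].
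- For delta-matroids $\mathcal F_1,\mathcal F_2$ on $W_1,W_2$, the family $\{F_1\triangle F_2: F_i\in\mathcal F_i,\ F_1\cap W_2=F_2\cap W_1\}$ is a delta-matroid if it is nonempty [4].
- Fix an Euler circuit of a digraph with all indegrees and outdegrees two. Let $Q_{uv}=1$ when the visits to $u$ and $v$ alternate. Changing the pairings at a vertex set $F$ gives one circuit exactly when $Q[F]$ is nonsingular [6].

After adding $0/1$ slack variables, each constraint says that exactly $q$ of certain literals $\lambda_1,\dots,\lambda_m$ are true. Introduce a $q\times m$ array of variables. Require exactly one true entry in each row, and exactly one true literal among column $i$ and $\neg\lambda_i$. All constraints now have the form "exactly one".

An *occurrence* of a variable is an appearance in a constraint or at its switch. Each variable that is used has one or two occurrences. Let $W$ be the set of all occurrences. We build $Q$ and $W_0$ block by block, with $F$ recording the occurrences of value $1$.

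A disconnected network has no tour, and one without switches needs no switch block. Otherwise, fix an Euler circuit while ignoring the constraints. Use its matrix from [6], and put its active switches in $W_0$.

For each constraint, use the adjacency matrix of a star on its occurrences, with center $c$. Its nonsingular principal sets are $\emptyset$ and the sets $\{c,i\}$. Symmetric difference with $\{c\}$ turns these into the singletons. A further symmetric difference with the negated occurrences gives the satisfying assignments.

Tours now correspond to feasible sets that treat the two occurrences of a variable alike. For (c), compose this delta-matroid with the one on $W\setminus X$ that ties paired occurrences and leaves single occurrences free.

For (a), give each single occurrence a partner in one extra block whose off-diagonal entries are all $1$. Its nonsingular principal sets are precisely the even sets. Putting one of its elements in $W_0$ gives the odd sets instead. Try both choices and apply [15].

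For (b), complement the variables of $X$ by toggling both of their occurrences in $W_0$. Give their pairs weight $|W|+1$, give all other pairs weight $1$, and apply [19]. ∎

## B Proof of Lemma 5

Suppose that $G$ contains an induced $P_4+K_2$. Choose a maximal connected vertex set $K$ that contains an induced $P_4$ and for which $G-N[K]$ has an edge. Let $W$ be the set of nonisolated vertices of $G-N[K]$.

By maximality, every vertex of $N(K)$ is adjacent to an end of each edge in $W$. It is therefore adjacent to all of $W$ on the opposite side. If $N(K)$ lay on one side, then $W$ would define a split. So $N(K)$ meets both sides.

Fix an edge $xy$ in $W$ with $x\in S$. Below, $p$ denotes a vertex of $N(K)\cap T$ and $q$ a vertex of $N(K)\cap S$. For all such vertices, $pxyq$ is a path. Let $U\subseteq K\cap S$ and $V\subseteq K\cap T$ be the vertices of $K$ with neighbors outside $K$. Both sets are nonempty.

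To *close* a path from $p$ to $q$ means to add the edge $qp$ if it exists, and the path $qyxp$ otherwise.

**Claim 1.** *If $pk_1k_2k_3k_4q$ is a path with all $k_i\in K$, then $k_1k_4$ is an edge, and so is $pk_3$ or $k_2q$.*

Label the cycle $pk_1k_2k_3k_4qyx$ as $v_0,\dots,v_7$. Its possible chords are $v_0v_3$, $v_2v_5$, $v_0v_5$ and $v_1v_4$. Without $v_1v_4$, it is an obstruction. With $v_1v_4$ but neither of the first two chords, it is an 8-cycle with one chord or the ladder. These are also obstructions.

**Claim 2.** *No induced cycle in $K$ contains an edge $uv$ with $u\in N(p)$ and $v\in N(q)$ while all its other vertices are nonadjacent to $p$ and $q$.*

Length four contradicts Claim 1, and length at least eight gives an obstruction. For length six, close the path from $p$ to $q$ that takes the long way around the cycle. This gives a cycle of length eight or ten whose only chord is $uv$. It is an obstruction with $v_0=u$ and $v_5=v$.

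**Claim 3.** *Every vertex of $U$ is adjacent to every vertex of $V$.*

Otherwise, choose a nonadjacent pair at minimum distance in $K$. Let $k_1\cdots k_m$ be a shortest path between them, with $k_1\in N(p)$ and $k_m\in N(q)$. By Claim 1, $m\ge6$.

By minimality, the only interior vertex that can lie in $U$ is $k_{m-1}$, the only one that can lie in $V$ is $k_2$, and these cannot both happen. By symmetry, assume $k_2\notin V$.

Close the path $pk_1\cdots k_mq$. The only possible chord is $pk_{m-1}$. If it is absent, we have an induced cycle of length at least eight. If it is present, then $pk_1\cdots k_{m-1}$ is an induced cycle, so $m=6$. The chord is then $v_0v_5$ with $v_0=p$. Both cases give an obstruction.

**Obtaining a split.** Since $K$ contains an induced $P_4$, Claim 3 shows that $K\setminus(U\cup V)$ is nonempty. Let $L$ be any of its components.

If $L$ had neighbors in both $U$ and $V$, a shortest connection through $L$, together with the edge between its ends, would contradict Claim 2. So assume by symmetry that $N(L)\subseteq U$.

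Suppose that some $p$ is adjacent to one vertex of $N(L)$ and not to another. Take a shortest path through $L$ between two such vertices, and add any $v\in V$. The resulting induced cycle again contradicts Claim 2. Thus all vertices of $N(L)$ have the same neighborhood $N_0$ outside $K$.

Let $U_0$ consist of all vertices of $U$ whose neighborhood outside $K$ is $N_0$. Take $U_0$ together with all components of $K\setminus(U\cup V)$ attached to it. The edges leaving this set are exactly the pairs between $U_0$ and $V\cup N_0$. This is a split, a contradiction. Hence $G$ is $(P_4+K_2)$-free.

**The two alternatives.** We use the decomposition theorem of [10]. It applies to bipartite graphs with at least two vertices that have no induced seven-vertex path and no induced tree formed by legs of lengths $1,2,3$ at one center. Such a graph satisfies one of the following:

- it is disconnected;
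- its bipartite complement is disconnected;
- it has a partition into nonempty sets $V_1,V_2$ whose crossing edges are exactly the pairs between $T\cap V_1$ and $S\cap V_2$.

Both excluded trees contain $P_4+K_2$, so the theorem applies to induced subgraphs of $G$.

If $G$ has at most three vertices, it is a single edge and (i) holds. Otherwise, $G$ has no vertex of degree one, since that vertex and its neighbor would define a split. Delete the universal vertices, of which there is at most one per side, and call the rest $Z$. If $Z$ is empty, (i) holds. Otherwise $Z$ has no isolated and no universal vertex, and we apply the theorem to it.

If $Z$ is disconnected, every component has an edge. Each is therefore $P_4$-free, and hence complete bipartite. This gives (i).

If the bipartite complement of $Z$ is disconnected, each of its components has an edge. At most one contains an induced $P_4$, because the bipartite complement of $P_4+P_4$ is the ladder. Another component is thus complete bipartite. As $G$ has no twins, that component is a single edge $ab$. This gives (ii).

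In the last case, neither part is a single vertex, since it would be isolated or universal. Adding the universal destination to $V_1$ and the universal origin to $V_2$, where they exist, gives a split of $G$. So this case cannot occur. ∎

## C Proof of Lemma 6

We proceed recursively, using the first step that applies. The empty graph needs no network. Let $\bar G$ be the induced subgraph with one vertex from each twin class of $G$.

**Step 1: components.** If $G$ is disconnected, treat its components separately.

**Step 2: a forced pair of classes.** Suppose that every perfect matching has an edge between the twin classes $C\subseteq T$ and $D\subseteq S$. Choose $t\in C$ and $s\in D$, join them by a wire, and recurse on $G-t-s$. Put a hub in front of the inputs $C$ and a hub behind the outputs $D$. With a box for $G-t-s$, this realizes exactly the perfect matchings of $G$.

**Step 3: a split.** A split of $\bar G$ can be found in polynomial time [7]. It lifts to a split $(V_1,V_2)$ of $G$ with crossing edges $T'\times S'$, where $T'\subseteq T\cap V_1$ and $S'\subseteq S\cap V_2$. Every perfect matching uses exactly $f=|T\cap V_1|-|S\cap V_1|$ crossing edges.

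Recurse on the graph induced by $V_1$ and $f$ vertices of $S'$, and on the graph induced by $V_2$ and $f$ vertices of $T'$. Connect the extra outputs of the first to the extra inputs of the second. The two boxes together realize exactly the perfect matchings of $G$.

If these steps do not apply, Lemma 5 applies to $\bar G$. Since $P_4+K_2$ has no twins, $G$ is also $(P_4+K_2)$-free.

**Step 4: alternative (i).** Let $A\subseteq T$ and $B\subseteq S$ be the universal vertices. Call the complete bipartite components of $G-A-B$ *blocks*. Choose a perfect matching $M_0$ with as many edges inside blocks as possible. It is maximum within every block, since otherwise two edges $ax,yb$ could be replaced by $ab,yx$.

Make a wire for each edge of $M_0$. Let the $A$–$B$ wires cross the block wires in a grid, with at most one active switch on each $A$–$B$ wire. Put hubs on all twin classes of inputs and outputs.

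Within the grid, a block input reaches its old partner or $B$, so every state routes along a perfect matching. Conversely, a perfect matching is determined up to twins by its number of edges in each block. If it has $j$ fewer block edges than $M_0$, it also has $j$ fewer $A$–$B$ edges. We can therefore realize it by activating one switch on each of $j$ different $A$–$B$ wires.

In the remaining steps, alternative (ii) gives nonadjacent twin classes $A\subseteq T$ and $B\subseteq S$. Every vertex of $A$ is adjacent to all of $X=S\setminus B$, and every vertex of $B$ to all of $Y=T\setminus A$. Put $Z=G[X\cup Y]$.

**Step 5: $A=\{a\}$, $B=\{b\}$, and $Z$ has a unique perfect matching.** Write this matching as $y_1x_1,\dots,y_kx_k$. Let $D$ be the digraph with an arc $i\to j$ for each edge $y_ix_j$ with $i\ne j$. It is acyclic, so we may number its vertices topologically. Perfect matchings of $G$ correspond to nonempty directed paths of $D$.

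Let a wire from $a$ to $b$ cross the wires $y_ix_i$ in order, with variables $z_i$. We must express that $I=\{i:z_i=1\}$ is a nonempty directed path. As $Z$ is $(P_4+K_2)$-free, the following hold.

1. Nonadjacency in $D$ partitions its vertices into classes. Otherwise some arc $i\to j$ and a vertex $l$ adjacent to neither end give the path $x_iy_ix_jy_j$ and the edge $y_lx_l$.
2. If $i<l<j$, where $i,j$ lie in a class not containing $l$, then that class is $\{i,j\}$. A third member $j'>l$ gives $y_jx_jy_lx_{j'}$ and $y_ix_i$. A third member $i'<l$ gives $x_iy_ix_ly_{i'}$ and $y_jx_j$.
3. No classes $\{i,j\}$ and $\{i',j'\}$ satisfy $i<i'<j<j'$. They would give $x_iy_ix_{j'}y_{j'}$ and $y_{i'}x_j$.

The classes therefore form a forest under nesting. A leaf is a set of consecutive vertices. Any other class has two members, and its proper descendants contain exactly the vertices between them. A nonempty $I$ is a directed path exactly when, for each class that it meets at least twice, it also meets a proper descendant.

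For each class $\Pi$, introduce variables $\alpha_\Pi,\beta_\Pi,o_\Pi$. Impose
$$\sum_{i\in\Pi}z_i+\alpha_\Pi-\beta_\Pi=o_\Pi,\qquad
\alpha_\Pi+\beta_\Pi\le\sum_{\Pi'\text{ child of }\Pi}o_{\Pi'},\qquad
\sum_{\Pi\text{ root}}o_\Pi\ge1.$$
Each $z_i$ appears once and each auxiliary variable twice.

By induction, $o_\Pi=1$ implies that $I$ meets $\Pi$ or a descendant. If $|I\cap\Pi|\ge2$, then $\beta_\Pi=1$, so $I$ meets a proper descendant. Every solution thus gives a nonempty path. Conversely, given such a path, let $o_\Pi$ indicate whether it meets $\Pi$ or a descendant. The equation then needs at most one of $\alpha_\Pi,\beta_\Pi$, and needs one only if some child has value $1$.

**Step 6: filling.** In all other cases, let $G^+$ be $G$ with all $A$–$B$ edges added, and recurse on $G^+$. It is obstruction-free by $(\ast)$. We show that the two boxes are equivalent. We use the fact that exchanging the partners of two twins on different cycles merges those cycles.

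Suppose that some wiring has a tour in $G^+$ but none in $G$. Choose a tour with the minimum number $d\ge1$ of $A$–$B$ edges, and let $ab$ be one of them.

Each perfect matching of $G$ has $|X|-|A|$ edges in $Z$. This number is positive, since Step 2 does not apply. The tour therefore has $k=|X|-|A|+d\ge2$ edges in $Z$. List them as $y_1x_1,\dots,y_kx_k$ in tour order, starting at $b$. Deleting these edges and $ab$ leaves consecutive paths $R_0,\dots,R_k$, where $R_0$ starts at $b$ and $R_k$ ends at $a$.

Replace $ab,y_ix_i$ by $ax_i,y_ib$. This gives two cycles, on $R_0,\dots,R_{i-1}$ and on $R_i,\dots,R_k$. If both met $A$, or both met $B$, a twin exchange would give a tour with smaller $d$. Taking $i=k$ and $i=1$ shows that $A\subseteq R_k$ and $B\subseteq R_0$. In particular, $d=1$.

Next, no edge $yx$ of $Z$ has $y\in R_i$ and $x\in R_j$ with $j\ge i+2$. Suppose that there is one. Delete $ab$, $y_{i+1}x_{i+1}$, $y_jx_j$, and any other matching edges at $y$ and $x$. Insert $yx$. Match the remaining freed vertices of $X$ to the freed vertices of $A$, and those of $Y$ to the freed vertices of $B$. This is a perfect matching of $G$.

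The old tour segment from $x_{i+1}$ to $y_j$ now joins $A$ to $B$. Every other remaining segment starts in $B$ or ends in $A$. So every cycle meets $A\cup B$, and one meets both sets. Twin exchanges give a tour in $G$, a contradiction.

If $|A|>1$, some $x'\in X\cap R_k$ is matched to $A$ in the tour. By the restriction just proved,
$$N_G(x')\subseteq A\cup\{y_k\}=N_G(x_k).$$
Either $N_G(x')=A$, or $x'$ and $x_k$ are twins of which at most one can be matched outside $A$. In both cases Step 2 applies, a contradiction. Hence $|A|=1$, and symmetrically $|B|=1$.

The edges $y_ix_i$ now cover $Z$, and $y_ix_j$ is absent for $j>i$. So $Z$ has a unique perfect matching and Step 5 applies, again a contradiction. This proves equivalence.

**Time Complexity.** No step increases the number of vertices of a graph, and all tests take polynomial time. Let $\kappa$ be the number of twin classes. The sum of $\max\{\kappa-2,1\}$ over the current subproblems never increases, so there are $O(n)$ branchings. Between branchings, Steps 2 and 6 decrease the number of vertices plus the number of nonadjacent $T$–$S$ pairs. The construction therefore has polynomial size and running time. ∎

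## D Proof of Lemma 10

We adapt the Ramsey argument of Galvin, Rival and Sands [12]. For a shortest augmenting path $s_1t_1\cdots s_mt_m$, form a digraph on $\{1,\dots,m\}$ with an arc $i\to j$ whenever $i\ne j$ and $t_is_j$ is an edge. It contains every arc $i\to i+1$, and by (2) all arcs go forward.

An induced directed path on $p$ vertices would give an induced $P_{2p}$. So for all $i<j$, we can fix a directed path $R(i,j)$ from $i$ to $j$ with fewer than $p$ vertices.

Color each quadruple $i<j<i'<j'$ with a pair $(\alpha,\beta)$ such that an arc leads from the $\alpha$-th vertex of $R(i,j)$ to the $\beta$-th vertex of $R(i',j')$. Use color $0$ if there is no such arc. There are at most $p^2$ colors. By Ramsey's theorem, if $m$ exceeds some $\ell=\ell(p)$, there is a monochromatic set $i_1<\dots<i_{4p}$.

Suppose that its color is $0$. In the subgraph induced by the union of the paths $R(i_k,i_{k+1})$, arcs join only equal or consecutive pieces. A shortest path from $i_1$ to $i_{4p}$ in this subgraph is induced and has at least $p$ vertices, a contradiction.

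Suppose that its color is $(\alpha,\beta)$. For $k=1,\dots,p$, let $a_k$ be the $\alpha$-th vertex of $R(i_{4k-3},i_{4k-2})$, and let $b_k$ be the $\beta$-th vertex of $R(i_{4k-1},i_{4k})$. Then $t_{a_k}s_{b_l}$ is an edge for $k\le l$ by the coloring, and a nonedge for $k>l$ by (2). These vertices induce $H_p$, a contradiction. Hence $m\le\ell$. ∎
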